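# A Short Proof of the Optimality Guarantee for Offline Reward Learning by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline inverse reinforcement learning (IRL) asks which rewards explain a fixed collection of expert trajectories. Kim, Zhang, Ozdaglar and Parrilo (2024) answer with a polyhedron obtained from linear programming (LP) duality. Their main theorem states that the expert is $\tilde O(B\sqrt{|S||A|/N})$-suboptimal under its rewards, up to slack and truncation terms, against occupancy measures with density ratio at most $B$. This paper derives the theorem from one concentration estimate and two lines of algebra. The estimate involves neither the reward nor the competing occupancy measure. With the original parameters, we obtain a smaller error and a higher confidence, simultaneously for all rewards in the polyhedron. We also show that the density ratio bound must be read as excluding mass outside the expert's support, since the theorem is false otherwise.

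## 1. Introduction

IRL seeks a reward under which observed behavior is optimal (Ng & Russell, 2000; Abbeel & Ng, 2004). Many rewards have this property, so recent theory studies the whole *feasible reward set* (Metelli et al., 2021). In the offline setting, this set must be estimated from recorded trajectories alone (Zhao et al., 2023; Lazzati et al., 2024).

Building on the LP approach to offline reinforcement learning (Zhan et al., 2022; Ozdaglar et al., 2023), Kim et al. (2024) proposed a polyhedral estimate of the set. Their main result, Theorem 3.3, bounds the suboptimality of the expert under a reward taken from this polyhedron. We know of no proof other than theirs, and the follow-up by Kim et al. (2026) refers back to that paper for sample complexity bounds.

The original proof estimates three errors separately: those in a competitor's flow constraint, in the competitor's return, and in the expert's return. It then extends the first two to all competitors by counting the extreme points of a polytope of occupancy measures. Two of these steps need repair. The return estimates treat a data-dependent reward as fixed, and the count of extreme points can be too small (Appendix D).

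We remove these steps with two observations. First, for a fixed test vector on the states, the error of the empirical flow matrix can be bounded in $\mathcal L^1$ over state-action pairs. This handles all competitors at once, with no information about their polytope. Second, for a constant test vector, this error is exactly the error of the empirical occupancy measure. The same estimate therefore controls the difference of the two returns under every reward.

The paper makes three contributions:

- We prove the main theorem of Kim et al. (2024) from a single lemma. The only external result used is Hoeffding's inequality (Section 3.2; complete proofs in Appendices B and C).
- In Theorem 3.2, two terms of the original error disappear, the failure probability drops from $3\delta$ to $2\delta$, and the reward may depend arbitrarily on the data.
- We show that the support condition implicit in the original proof is necessary in every MDP (Section 3.3).

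Their separate generalization bound for preference data is not treated here. Appendix A credits the ideas that we borrow.

## 2. Preliminaries

### 2.1. Markov Decision Process (MDP)

Let $S$ and $A$ be finite state and action spaces, $P$ a transition kernel, $\mu_0$ an initial distribution, and $\gamma\in(0,1)$ a discount factor. Inequalities, products $\circ$ and quotients of vectors are entrywise, with $0/0=0$. Put

$$M(s',(s,a)):=\mathbf 1_{\{s'=s\}}-\gamma P(s'\mid s,a).$$

An *occupancy measure* is a vector $d\ge0$ with $Md=(1-\gamma)\mu_0$. Summing these equations shows that $d$ has total mass one.

### 2.2. Offline IRL: Expert Trajectories and Their Estimates

An expert policy generates a trajectory $(s_0,a_0,s_1,\dots)$ with $s_0\sim\mu_0$. The dataset consists of $N$ independent copies $(s^n_0,a^n_0,\dots,s^n_H)$ of its first $H\ge1$ transitions. The true and empirical discounted transition frequencies are

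$$
\begin{aligned}
d_e'(s,a,s')&:=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P\big((s_h,a_h,s_{h+1})=(s,a,s')\big),\\
\hat d_e'(s,a,s')&:=\frac{1-\gamma}{N}\sum_{n=1}^N\sum_{h<H}\gamma^h\,\mathbf 1_{\{(s^n_h,a^n_h,s^n_{h+1})=(s,a,s')\}}.
\end{aligned}\tag{1}
$$

Their sums over $s'$ are the expert's occupancy measure $d_e$ and its estimate $\hat d_e$. By the Markov property, $d_e'(s,a,s')=d_e(s,a)P(s'\mid s,a)$.

We use the following form of **Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). If $\bar Z$ is the average of $N$ independent copies of a random variable $Z\in[-b,b]$, then for every $t>0$,

$$\mathbb P\Big(\bar Z-\mathbb EZ>b\sqrt{2t/N}\Big)\le e^{-t}.\tag{2}$$

## 3. Offline Inverse Reinforcement Learning

### 3.1. LP Formulation

This subsection recalls the construction of Kim et al. (2024).

**Flow matrices.** Let $K:=M\operatorname{diag}(d_e)$, and let its empirical version be

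$$K_{\mathcal D}(s',(s,a)):=\hat d_e(s,a)\mathbf 1_{\{s'=s\}}-\gamma\hat d_e'(s,a,s').$$

Equivalently, for every $x\in\mathbb R^S$,

$$
\begin{aligned}
(K^\top x)(s,a)&=\sum_{s'}d_e'(s,a,s')\big(x(s)-\gamma x(s')\big),\\
(K_{\mathcal D}^\top x)(s,a)&=\sum_{s'}\hat d_e'(s,a,s')\big(x(s)-\gamma x(s')\big).
\end{aligned}\tag{3}
$$

**Feasible reward set estimation.** Fix $B\ge1$, $\delta\in(0,1)$, $\epsilon_g\ge0$, and a matrix $X$ with columns $x_1,\dots,x_{N_x}\in[-1,1]^S$. Write

$$\eta(\alpha):=\gamma^H+(1-\gamma^H)\sqrt{\frac{2|S||A|}{N}\log\frac2\alpha},\qquad \epsilon_x:=B(1+\gamma)\,\eta(\delta/N_x)\,\mathbf 1.$$

This $\epsilon_x$ is exactly the original relaxation level. The polyhedron $\hat{\mathcal R}_{\rm IRL}(\epsilon_g)$ consists of the pairs $(u,v)\in\mathbb R^{S\times A}\times\mathbb R^{N_x}$ satisfying

$$
\begin{aligned}
&\text{(i)}&&(1-\gamma)\mu_0^\top Xv+\epsilon_x^\top v-u^\top\mathbf 1\le\epsilon_g,\\
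&\text{(ii)}&&K_{\mathcal D}^\top Xv\ge u,\quad v\ge0,\\
&\text{(iii)}&&-\hat d_e\le u\le\hat d_e.
\end{aligned}
$$

The reward recovered from $(u,v)$ is $r:=u/\hat d_e$. By (iii), $u=r\circ\hat d_e$ and $\|r\|_\infty\le1$.

### 3.2. Optimality Guarantee

**Confidence set.** The expert is compared with the occupancy measures whose density ratio with respect to $d_e$ is at most $B$:

$$D_B:=\{d\mid Md=(1-\gamma)\mu_0,\ 0\le d\le Bd_e\}.$$

When $d_e>0$, this is the set printed in Kim et al. (2024). When $d_e$ has zeros, their convention for the ratio also admits measures with mass on those zeros. Section 3.3 shows that both their proof and their conclusion fail for each such measure.

The argument has one probabilistic step, which does not refer to $r$, $d$ or $B$.

**Lemma 3.1.** *Fix $\alpha\in(0,1)$, $c>0$ and $x\in\mathbb R^S$ with $|x(s)-\gamma x(s')|\le c$ for all $s,s'$. With probability at least $1-\alpha$,*

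$$\|(K_{\mathcal D}-K)^\top x\|_1\le c\,\eta(\alpha).$$

*Proof.* See Appendix B. ∎

Applied to the columns of $X$, the lemma bounds every competitor's empirical advantage over the expert by $\epsilon_g$. Applied to a constant vector, it shows that the true advantage is close to the empirical one.

**Theorem 3.2.** *With probability at least $1-2\delta$, the following holds simultaneously for all $(u,v)\in\hat{\mathcal R}_{\rm IRL}(\epsilon_g)$ and all $d\in D_B$. The reward $r=u/\hat d_e$ satisfies*

$$r^\top d_e\ \ge\ r^\top d-\epsilon_g-B\,\eta(\delta).$$

*Proof.* See Appendix C. ∎

**Sample complexity analysis.** Theorem 3.3 of Kim et al. (2024) asserts, with probability at least $1-3\delta$, the error

$$\epsilon=\epsilon_g+B\,\eta(\delta)+\gamma^H+(1-\gamma^H)\sqrt{\frac2N\log\frac1\delta}.\tag{4}$$

The last two terms are nonnegative, so Theorem 3.2 implies their bound for every choice of the parameters. These terms come from their separate estimate of the expert's return, which our proof does not need.

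**Reward selection.** One event serves the entire polyhedron. The guarantee therefore applies to any rule for choosing a point in it. This includes maximizing an empirical reward gap, restricting to a parametric class, and adding constraints from human feedback.

### 3.3. Support Issue in the Confidence Set

Let $U:=\{(s,a)\mid d_e(s,a)=0\}$. For an occupancy measure $d$, write $d_U:=d\circ\mathbf 1_U$ and let $d(U)$ be its mass. Kim et al. (2024) set $w_d=d/d_e$ outside $U$ and $w_d=0$ on $U$, and they require $\|w_d\|_\infty\le B$. Read literally, this allows $d(U)>0$.

Their proof, however, uses the identity $Kw_d=Md$. The difference $Md-Kw_d=Md_U$ has entries summing to $(1-\gamma)d(U)$, so the identity holds exactly when $d(U)=0$. Thus $D_B$ is precisely the part of the printed set on which that identity is valid. The next proposition shows that the conclusion does not extend any further.

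**Proposition 3.3.** *Suppose that $-\mathbf 1$ is a column of $X$, and let $\epsilon_g=B\frac{1+\gamma}{1-\gamma}\,\eta(\delta/N_x)$. Then $r=-\mathbf 1_{\{\hat d_e>0\}}$ is recovered from a point of $\hat{\mathcal R}_{\rm IRL}(\epsilon_g)$. With probability at least $1-\delta$, every occupancy measure $d$ satisfies*

$$r^\top d-r^\top d_e\ge d(U)-\eta(\delta).$$

*Proof.* See Appendix E. ∎

The matrix of all sign vectors, which Kim et al. (2024) suggest for $X$, has such a column. Fix $\delta<1/4$ and let $N,H\to\infty$. Then $\eta(\delta)$ and the error (4) both tend to zero. For any $d$ with $d(U)>0$, the inequality $r^\top d_e\ge r^\top d-\epsilon$ therefore eventually has probability at most $\delta<1-3\delta$.

For example, take one state, two actions, and an expert who always plays the first. Then $r=(-1,0)$, and $d=(0,1)$ beats the expert by $1$ although $w_d=0$.

## 4. Conclusion

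The optimality guarantee for LP-based offline IRL follows from weak duality and one $\mathcal L^1$ estimate for the transposed flow matrix. This route needs no separate analysis of returns and no geometry of the confidence set. It also gives a smaller error, uniformly over the estimated rewards.

## A. Related Work

**LP and duality in IRL.** Dual descriptions of inverse optimality appear in Kamoutsi et al. (2021). The matrices $K$ and $K_{\mathcal D}$, written as averages over transitions, and the relaxed flow constraint come from Ozdaglar et al. (2023). The weak duality chain (6) below is that of Kim et al. (2024, Appendix C). With exact occupancy measures, Kim et al. (2026) use $\mathcal L^1$ distances to bound suboptimality over a whole reward set. They also note that unobserved pairs can appear optimal, and Lazzati et al. (2024) study the limits that offline data place on feasible reward sets.

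**Concentration.** Combining truncation with Hoeffding's inequality for expert trajectories goes back at least to Abbeel & Ng (2004). Zhan et al. (2022) and Kim et al. (2024, Appendix B) apply that inequality to weighted temporal differences, as we do. Bounding an $\mathcal L^1$ deviation by a union bound over signs or subsets is the classical proof of the Bretagnolle–Huber–Carol inequality; see also Weissman et al. (2003). Our contribution is the reduction of the whole theorem to one estimate of this kind.

## B. Proof of Lemma 3.1

Fix $\sigma\in\{-1,1\}^{S\times A}$. Along an expert trajectory, put

$$z_h:=(1-\gamma)\gamma^h\,\sigma(s_h,a_h)\big(x(s_h)-\gamma x(s_{h+1})\big).$$

By (1) and (3), $x^\top K\sigma=\mathbb E\sum_{h\ge0}z_h$, while $x^\top K_{\mathcal D}\sigma$ is the average of $N$ independent copies of $Z:=\sum_{h<H}z_h$. Since $|z_h|\le c(1-\gamma)\gamma^h$, we have $|Z|\le c(1-\gamma^H)$ and $|\mathbb EZ-x^\top K\sigma|\le c\gamma^H$. Hence (2) with $t=|S||A|\log(2/\alpha)$ gives

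$$\mathbb P\big(x^\top(K_{\mathcal D}-K)\sigma>c\,\eta(\alpha)\big)\le(\alpha/2)^{|S||A|}.$$

The norm $\|(K_{\mathcal D}-K)^\top x\|_1$ is the maximum of $x^\top(K_{\mathcal D}-K)\sigma$ over the $2^{|S||A|}$ choices of $\sigma$. It therefore exceeds $c\,\eta(\alpha)$ with probability at most $\alpha^{|S||A|}\le\alpha$. ∎

## C. Proof of Theorem 3.2

The constant vector $x_0:=\mathbf 1/(1-\gamma)$ satisfies $x_0(s)-\gamma x_0(s')=1$, so (3) gives $(K_{\mathcal D}-K)^\top x_0=\hat d_e-d_e$. Apply Lemma 3.1 to $x_0$ with $(c,\alpha)=(1,\delta)$, and to each column of $X$ with $(c,\alpha)=(1+\gamma,\delta/N_x)$. With probability at least $1-2\delta$,

$$\|\hat d_e-d_e\|_1\le\eta(\delta),\qquad B\,\|(K_{\mathcal D}-K)^\top x_i\|_1\le(\epsilon_x)_i\quad(1\le i\le N_x).\tag{5}$$

Assume (5). Take any $(u,v)\in\hat{\mathcal R}_{\rm IRL}(\epsilon_g)$ and $d\in D_B$, and write $d=d_e\circ w$ with $0\le w\le B\mathbf 1$. Then $Kw=Md=(1-\gamma)\mu_0$. Using (ii), (5) and (i) in turn,

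$$u^\top w\ \le\ \sum_{i=1}^{N_x}v_i\,x_i^\top K_{\mathcal D}w\ \le\ (1-\gamma)\mu_0^\top Xv+\epsilon_x^\top v\ \le\ u^\top\mathbf 1+\epsilon_g.\tag{6}$$

Finally, $u=r\circ\hat d_e$, $\|r\|_\infty\le1$, and $\|w-\mathbf 1\|_\infty\le B$ because $B\ge1$. By (5) and (6),

$$r^\top(d-d_e)=u^\top(w-\mathbf 1)+\big(r\circ(w-\mathbf 1)\big)^\top(d_e-\hat d_e)\ \le\ \epsilon_g+B\,\eta(\delta).\qquad∎$$

## D. Comparison to the Original Proof

The table compares Appendices B and C above with the corresponding appendices of Kim et al. (2024).

| Ingredient | Original proof | This proof |
|---|---|---|
| Hoeffding arguments, each with a truncation bound | three | one |
| Uniformity over competitors | two union bounds over extreme points of $D_B$ | the $\mathcal L^1$ norm in Lemma 3.1 |
| Returns of the expert and the competitor | two probabilistic estimates | one identity |
| Auxiliary truncated measures and matrices | $d_e^H$, $d_e^{P,H}$, $K_H$ | none |

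The following examples show that two of the removed steps are invalid as written, even when $d_e>0$.

**Data-dependent rewards.** The first step of the original proof bounds $r^\top(\hat d_e-d_e)$ by the last two terms of (4), with probability at least $1-\delta$. Hoeffding's inequality gives this only for a fixed $r$.

Take one state, $2NH$ actions, a uniform expert and $X=[1]$. For $\epsilon_g$ large enough, $(u,v)=(\hat d_e,1/(1-\gamma))$ lies in the polyhedron and yields $r=\mathbf 1_{\{\hat d_e>0\}}$. At most half of the actions are observed, so $r^\top(\hat d_e-d_e)\ge\frac12-\gamma^H$ for every dataset. The claimed bound tends to zero as $N,H\to\infty$.

**Extreme points.** The original proof bounds the number of extreme points of $D_B$ by $2^{|S||A|}$. With one state, seven actions, a uniform expert and $B=2$,

$$D_B=\{d\in[0,2/7]^7\mid \mathbf 1^\top d=1\}.$$

Every permutation of $\frac17(2,2,2,1,0,0,0)$ is an extreme point, because six coordinates are at their bounds and determine the seventh. There are $7!/(3!\,3!)=140>2^7$ such points.

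## E. Proof of Proposition 3.3

Let $v$ put weight $1/(1-\gamma)$ on the column $-\mathbf 1$ and zero elsewhere, and let $u=-\hat d_e$. By (3), $K_{\mathcal D}^\top Xv=u$, so (ii) and (iii) hold. Since $\hat d_e$ has mass $1-\gamma^H$, the left side of (i) equals $-1+\epsilon_g+(1-\gamma^H)\le\epsilon_g$. Thus $(u,v)\in\hat{\mathcal R}_{\rm IRL}(\epsilon_g)$, and its reward is $r=-\mathbf 1_{\{\hat d_e>0\}}$.

Almost surely no pair in $U$ is observed, so $r^\top d\ge d(U)-1$ for every occupancy measure $d$. The $d_e$-mass of the unobserved pairs is at most $\|\hat d_e-d_e\|_1$, so $-r^\top d_e\ge1-\|\hat d_e-d_e\|_1$. Adding the two inequalities gives

$$r^\top d-r^\top d_e\ge d(U)-\|\hat d_e-d_e\|_1.$$

By Lemma 3.1 applied to $x_0$, the last norm is at most $\eta(\delta)$ with probability at least $1-\delta$. ∎
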